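# HellySplit: Exact Tree Training in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree is grown by solving a sequence of node-splitting problems. The MABSplit algorithm of Tiwari et al. solves such a problem in logarithmic time when the candidate splits are well separated. However, the nodes that make a tree expensive are the lopsided ones, and there all candidates are nearly tied. We ask whether candidates can be eliminated quickly without any separation, and show that they can.

Our algorithm, HellySplit, is deterministic. On every dataset with $N$ points and $M$ features, it computes the exact greedy tree in time $MN^{1+o(1)}$, at any depth and without binning. The best published worst-case bound that we know of is quadratic in $N$. The result covers two-class Gini impurity, mean-squared error with $O(\log N)$-bit targets, and the second-order score used in boosting. For two-class entropy, the same running time gives splits that are optimal to any inverse-polynomial accuracy. The main tool is a data structure that maintains the exact best threshold of a feature under insertions and deletions in $N^{o(1)}$ worst-case time.

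## 1 Introduction

Greedy decision trees [1] are the building blocks of random forests [2] and gradient boosting [3]. At a node with $n$ points, the standard algorithm scans each feature in sorted order and keeps the threshold that most reduces the impurity. Its total cost per feature is the sum of the node sizes. This sum is $O(N\log N)$ for a balanced tree, but can be $\Theta(N^2)$ when most splits remove only a few points [4, 5].

Tiwari et al. [6] replace the scan with a bandit algorithm, MABSplit. Each feature-threshold pair $(f,t)$ is an arm. An arm whose impurity reduction is $\Delta_{ft}$ below the best is eliminated after about $\min(\Delta_{ft}^{-2}\log n,\,n)$ samples, so a node with constant gaps costs $O(\log n)$ per arm.

These two facts interact badly. Suppose that the best Gini split of a two-class node sends $r$ points to its smaller child. Its impurity reduction is
$$2\,\frac{r(n-r)}{n^2}\,(\bar y_{\mathrm L}-\bar y_{\mathrm R})^2\le \frac{2r}{n},$$
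where $\bar y_{\mathrm L},\bar y_{\mathrm R}\in[0,1]$ are the mean labels of the children. Every gap at this node is then at most $2r/n$, and the bandit bound is linear whenever $r\le\sqrt n$. The gaps disappear at exactly the nodes responsible for the quadratic cost. This leads to our question:

> *Can successive elimination work without gaps, so that the splits of a tree are cheap on every dataset?*

In this work, we give a positive answer, with an amortized cost of $N^{o(1)}$ per split and feature. Our arms are blocks of consecutive thresholds. We replace confidence intervals with geometric certificates, which a node passes on to its larger child.

The thresholds of a feature form a path in the plane. Finding the best one reduces to asking whether the path rises above a polynomial of some small degree $d$. For any $d^2+d+1$ blocks, we precompute one polynomial and a short list of thresholds. Whatever the query, either a listed threshold answers it, or the stored polynomial eliminates one of the blocks. The proof combines Helly's theorem with the fact that a nonzero polynomial of degree $d$ has at most $d$ roots, and it is unaffected by ties.

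### 1.1 Related work

**Exact training:** Louppe [4] analyzes the quadratic worst case of tree induction. Hocking [5] analyzes binary segmentation, the case $M=1$, where $K$ splits cost $O(NK)$. Alternating data attain that bound, and we reuse this example in Proposition 4.

**Sampling and approximation:** MABSplit [6] and Hoeffding trees [7] need gaps in order to identify the best split quickly. Streaming algorithms [8] and fully dynamic trees [9] return approximately optimal splits, at a cost polynomial in the inverse accuracy. Seeded binary segmentation [10] runs in near-linear time by changing the estimator. Our exact results leave the tree unchanged.

**Geometric data structures:** It is known that a best split lies on the convex hull of the path of partial sums; see [11] for a use of this fact in change detection. The structure of Overmars and van Leeuwen [12] maintains planar hulls and answers queries against lines. It has been extended to curves that cross pairwise once [13]. The level curves of the Gini score are ellipses, however, and the hull can have polynomially many vertices.

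Lifting to halfspace emptiness in higher dimension [14] gives polynomial query times. Sharir and Shaul [15] obtain $O(n^\varepsilon)$ emptiness queries for several families of planar ranges on static point sets. Neither approach directly supports our updates, in which one deletion translates a whole suffix of the path.

We borrow the hierarchy of blocks from [12], and we use the classical technique of processing only the smaller half of a partition. Lemma 1 below is the centerpoint theorem [16] on the moment curve. Related arguments appear in the study of weak $\varepsilon$-nets [17] and majority equilibria [18]. Our contributions are the elimination certificate, the dynamic structure built from it, and the consequences for trees.

## 2 Preliminaries

We consider $N$ data points with $M$ numerical features. Point $i$ carries an integer weight $w_i\ge1$ and an integer $g_i$, and we fix an integer $\kappa\ge0$. These integers have magnitude $N^{O(1)}$. We work on a word RAM with $\Theta(\log N)$-bit words. Feature values are only compared.

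A *candidate* at a node is a split of its points into nonempty sets $\mathrm L$ and $\mathrm R$ by a threshold on one feature. The greedy tree chooses the candidate that maximizes
$$\frac{\big(\sum_{i\in \mathrm L}g_i\big)^2}{\kappa+\sum_{i\in \mathrm L}w_i}+\frac{\big(\sum_{i\in \mathrm R}g_i\big)^2}{\kappa+\sum_{i\in \mathrm R}w_i}. \tag{1}$$
Ties go to the first feature and then to the smallest threshold. Growth stops when there is no candidate, or earlier by any of the usual rules based on depth, size, impurity or best score.

With $\kappa=0$ and $g_i=w_iy_i$, maximizing (1) is the same as minimizing the mean-squared error (MSE). For $y_i\in\{0,1\}$, the Gini impurity is twice the MSE. The weights can represent bootstrap multiplicities. With fixed-point gradients $g_i$ and Hessians $w_i$, (1) is the XGBoost score [3].

Fix a feature. Group the node's points by feature value, and list the groups' totals $(\sum w_i,\sum g_i)$ in increasing order of that value. The prefix sums of this list, translated by $(\kappa,0)$, are the *vertices* $(x,s)$ of the feature's *path*. Their abscissas strictly increase, and every vertex except the last is a candidate.

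Write $W=2\kappa+\sum_i w_i$ and $S=\sum_i g_i$, with sums over the node. The score (1) equals $(S^2+\Gamma(x,s)^2)/W$, where
$$\Gamma(x,s)=\frac{|Ws-Sx|}{\sqrt{x(W-x)}}. \tag{2}$$
We therefore maximize $\Gamma$.

Throughout, $U=N^{O(1)}$ is a fixed power of two that bounds $N$, $W$ and $\sum_i|g_i|$. We assume that $N$ is larger than a suitable constant.

## 3 HellySplit

Let $\mathcal P_d$ be the real polynomials of degree at most $d$. A polynomial $P$ *covers* a set $V\subset\mathbb R^2$ if $P(x)\ge s$ for all $(x,s)\in V$. Our basic operation takes a rational $P\in\mathcal P_d$ and an interval $J$:

> $\mathrm{Above}(P,J)$: return a vertex with $x\in J$ and $s>P(x)$, or report that none exists.

We store the groups at the leaves of a balanced search tree. Its internal nodes have between $B$ and $2B$ children, except that the root may have fewer. We call its nodes *blocks*, to distinguish them from the nodes of the decision tree.

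Each block $v$ uses its own coordinates: its vertex set $V_v$ consists of the prefix sums of its own groups. Thus $V_v$ is a union of translates of its children's vertex sets. It is not stored explicitly, and it does not change when data outside $v$ change.

In the coordinates of $v$, let $I_i$ be the closed interval spanned by the abscissas of child $i$, and let $a_i$ be its right endpoint. The intervals $I_i$ are disjoint.

### 3.1 Certificates for eliminating blocks

Set $k=d^2+d+1$, and let $A$ be a set of $k$ children of $v$. A *certificate* for $A$ consists of a polynomial $u_A\in\mathcal P_d$ that covers $V_v$ and a set $C_A\subseteq V_v$, with the following property:
$$P\in\mathcal P_d\text{ covers }C_A\quad\Longrightarrow\quad P=u_A,\ \text{ or }\ P>u_A\text{ on all of }I_i\text{ for some }i\in A. \tag{3}$$
In both cases, $P$ covers every vertex of some child in $A$, so that child can be discarded.

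We construct $u_A$ by minimizing a linear functional over the polynomials that cover $V_v$. Helly's theorem supplies the functional. We solve this linear program by the ellipsoid method, with queries to the children as its separation oracle. The set $C_A$ consists of the vertices that the oracle returns. Appendix A shows that this gives a certificate with a small $C_A$.

Every block stores a certificate for each set of $k$ children. Algorithm 1 uses them to carry out successive elimination.

**Algorithm 1:** $\mathrm{Search}(v,P)$

1. If $v$ is a leaf, return its vertex if that vertex lies above $P$, and otherwise return *none*.
2. Let $\mathcal S$ be the set of children of $v$.
3. While $|\mathcal S|\ge k$:
   - Let $A$ be the first $k$ elements of $\mathcal S$.
   - If a vertex of $C_A$ lies above $P$, return it.
   - Otherwise, remove from $\mathcal S$ a child supplied by (3). If $P=u_A$, any child in $A$ will do.
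4. Search each child in $\mathcal S$, with $P$ translated into its coordinates. Return any vertex found, translated back, or *none*.

### 3.2 Algorithmic details

To find the best threshold, we bisect on the value $\lambda$ of $\Gamma$. By (2), we must compare the path with the two arcs
$$s=\frac{Sx\pm\lambda\sqrt{x(W-x)}}{W}.$$
We approximate each arc by $N^{O(1/d)}$ polynomial pieces and call $\mathrm{Above}$ on each piece. A second copy of the structure, with all $g_i$ negated, handles the lower arc. The approximation error is smaller than the distance between any two distinct scores, so the answer is exact.

To grow a tree, we keep these structures for every feature. After a split, the larger child inherits them. The points of the smaller child are deleted and inserted into new structures.

With $L=\log_2N$, we use the parameters
$$d=\big\lceil (L/\log_2 L)^{1/4}\big\rceil,\qquad B=2^{\lceil L/d^3\rceil}. \tag{4}$$

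## 4 Analysis of the Algorithm

In this section, $Q(N)$ denotes a bound of the form
$$Q(N)=\exp\!\Big(O\big((\log N)^{3/4}(\log\log N)^{1/4}\big)\Big)=N^{o(1)}.$$

**Theorem 1.** *For one feature, HellySplit maintains a set of at most $N$ points under insertions and deletions, and returns on request the smallest threshold that exactly maximizes (1). It is deterministic, and every operation takes worst-case time $Q(N)$.*

Intuitively, the structure is a histogram with one bin per distinct value, whose best split can be found without scanning the bins.

**Theorem 2.** *On every dataset, HellySplit computes the exact greedy tree for (1) in time $MN\cdot Q(N)$. The same bound holds if each node is restricted to an arbitrary subset of the features, supplied when the node is reached.*

The input has $MN$ entries, so this bound is within a factor $N^{o(1)}$ of the time needed to read it. Given the same bootstrap sample and feature subsets, HellySplit returns the same random forest tree as exhaustive search. Taking $M=1$ gives complete least-squares binary segmentation in time $N^{1+o(1)}$.

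Entropy has transcendental level curves, and we obtain a slightly weaker conclusion for it.

**Theorem 3.** *Fix $C>0$, and consider two classes with the entropy criterion. The time bounds of Theorems 1 and 2 hold for splits whose information gain is within $N^{-C}$ of the best at their node. The constant in $Q$ depends on $C$.*

Finally, passing information between nodes is necessary.

**Proposition 4.** *Consider a randomized routine that starts afresh at each node, has query access to the node's data, and returns an optimal unbinned Gini split with probability at least $2/3$ on every input. There is a dataset with one feature and two classes on which it reads $\Omega(N^2)$ targets in expectation, summed over the nodes of the fully grown greedy tree.*

Theorems 1 and 2 are proved in Appendix A, Theorem 3 in Appendix B, and Proposition 4 in Appendix C.

## 5 Discussions and Conclusions

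We have shown that exact regression trees and two-class Gini trees can be trained in almost-linear time, however unbalanced they are. Sampling cannot achieve this one node at a time. Elimination can, once its certificates survive from a parent to a child.

The result is asymptotic. We have not implemented the algorithm, and Appendix D lists its limitations. We do not know whether $Q(N)$ can be made polylogarithmic, or whether the tolerance in Theorem 3 can be removed.

## Appendix A: Proofs

We use two published results.

- **Helly's theorem** [16]. A finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets does.
- **Optimization from separation** [19, Theorem 6.4.9]. Suppose a polyhedron is defined by rational inequalities, each of encoding length at most a given $\varphi$, and is presented by a separation oracle. A deterministic algorithm finds an exact minimizer of a rational linear objective, if one exists. Counting oracle calls as single steps, its time is polynomial in the dimension, $\varphi$, and the encoding length of the objective.

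We call a quantity *small* if it is at most $d^{O(d)}(\log N)^{O(1)}$. The implied constants never depend on a block's level in the search tree.

**Lemma 1.** *For a set $A$ of $k$ children, one can compute in small time a rational linear functional $c$ on $\mathcal P_d$ such that, for every $q\in\mathcal P_d$:*

1. *$c(q)$ is a convex combination of the values $q(a_i)$, $i\in A$;*
2. *if $c(q)\ge0$, then $q(a_i)\ge0$ for at least $d+1$ indices $i\in A$.*

*Proof.* Let $\phi(a)=(a,a^2,\dots,a^d)$. For each $A'\subset A$ of size $k-d$, consider the convex hull of $\{\phi(a_i):i\in A'\}$. Any $d+1$ such subsets omit at most $d(d+1)<k$ indices in total, so they share an index. By Helly's theorem, all the hulls share a point $(c_1,\dots,c_d)$. A linear program in this point and the convex coefficients finds one. The program has $d^{O(d)}$ variables and constraints, so solving it takes small time.

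Define $c(\sum_j q_jx^j)=q_0+\sum_{j\ge1}q_jc_j$. For every $A'$ as above, $c(q)$ is a convex combination of $\{q(a_i):i\in A'\}$. This gives the first claim. If at most $d$ of the values $q(a_i)$ are nonnegative, some $A'$ contains only negative values, and $c(q)<0$. This gives the second. ∎

**Lemma 2.** *A certificate for $A$, of small encoding length, can be computed in small time plus a small number of searches in each child of $v$. The polynomials in these searches have small encoding length.*

*Proof.* Take $c$ from Lemma 1, and minimize it over
$$\mathcal K=\{u\in\mathcal P_d:\ u(x)\ge s\text{ for all }(x,s)\in V_v\}.$$
The constant polynomial $U$ is feasible. Each $a_i$ is the abscissa of a vertex, so $c\ge-U$ on $\mathcal K$. Hence the minimum is attained.

Each constraint has encoding length $O(d^2\log U)$. Searching all children either finds a violated constraint or proves membership in $\mathcal K$. We can therefore run the algorithm of [19]. Let $u_A$ be its output, and let $C_A$ be the set of vertices returned by the oracle. The time and size bounds follow.

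Let $\mathcal K'\supseteq\mathcal K$ be the polyhedron of polynomials that cover $C_A$. Every oracle answer in the run is also a correct answer for $\mathcal K'$, and $\mathcal K'$ satisfies the same encoding bound. The run is therefore also a valid run on $\mathcal K'$. It follows that $u_A$ minimizes $c$ over $\mathcal K'$.

Now let $P$ cover $C_A$, and suppose that $q=P-u_A$ is not the zero polynomial. Then $c(q)\ge0$, so $q(a_i)\ge0$ for at least $d+1$ indices. The corresponding intervals $I_i$ are disjoint, and $q$ has at most $d$ roots. One of these intervals contains no root, and $q>0$ throughout it. This proves (3). ∎

**Lemma 3.** *Insertions, deletions, and calls to $\mathrm{Above}$ with a polynomial of small encoding length each take worst-case time $Q(N)$.*

*Proof.* First, we consider searches. Algorithm 1 discards a child only when $P\ge u_A$ on its interval. Since $u_A$ covers $V_v$, no vertex of that child lies above $P$. Correctness follows by induction on the level.

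The child in (3) can be found in small time, by evaluating $P-u_A$ at each $a_i$ and counting its roots in $I_i$ with Sturm sequences. Every polynomial in the recursion is a translate of the original by an integer vector with entries at most $U$ in magnitude. Encoding lengths thus stay small, and the work at one block is $B$ times a small factor.

The search tree has height $h\le1+\log_BN\le 1+d^3$. A search continues into fewer than $k$ children of each block, so it visits $O(k^h)$ blocks. The vertices with abscissa in $J$ are the union of $O(Bh)$ blocks, which we find from the stored totals. Hence $\mathrm{Above}$ costs $B^2k^h$ times a small factor.

Next, we consider updates. With standard rebalancing, an update changes $O(1)$ blocks on each level. All other certificates remain valid, because they are stored in their blocks' own coordinates. We rebuild the changed blocks from the bottom up, so that a block's children can already be searched when it is rebuilt. Each block needs at most $(2B)^k$ certificates. By Lemma 2, the update costs $(2B)^{k+2}k^h$ times a small factor.

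By (4), the logarithm of either cost is
$$O\big(d^2\log B+d^3\log k+d\log d+\log L\big)=O\big(L/d+d^3\log L\big)=O\big(L^{3/4}(\log L)^{1/4}\big).\qquad∎$$

**Lemma 4.** *In time $Q(N)$, one can partition the integers in $[1,W-1]$ into intervals and compute a polynomial $P\in\mathcal P_d$ of small encoding length for each, such that $|P(x)-\sqrt{x(W-x)}|\le U^{-8}$ on that interval.*

*Proof.* Put $\rho=2^{-\lceil10\log_2U/d\rceil}$ and $H(x)=\sqrt x\sqrt{W-x}$. Starting from $a=1$, take the integers in $[a,a+\rho r]$, where $r=\min(a,W-a)$, and continue from the next integer. Each step multiplies $a$ by at least $1+\rho$, or multiplies $W-a$ by at most $1-\rho$. There are therefore $O(\rho^{-1}\log U)\le Q(N)$ intervals.

On the complex disc $|x-a|<r$, the function $H$ is holomorphic and $|H|\le2\sqrt{a(W-a)}\le U$. By Cauchy's estimate, its degree-$d$ Taylor polynomial at $a$ has error at most $U\sum_{j>d}\rho^j\le U^{-9}$ on the interval.

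By the binomial series, this Taylor polynomial is $H(a)$ times a rational polynomial that is computable in small time. Since $H(a)\ge1$, the rational factor is at most $2U$ in magnitude on the interval. Rounding $H(a)$ to within $U^{-10}$ adds an error of at most $2U^{-9}$. The total error is at most $3U^{-9}\le U^{-8}$. ∎

**Proof of Theorem 1.** Lemma 3 handles updates, so it remains to find the best candidate. Put $\tau=U^{-6}$.

First, we show that distinct scores are separated. Since $Ws-Sx=(W-x)s-x(S-s)$ and $x(W-x)\ge1$, every candidate has $\Gamma\le U^2$. Each $\Gamma^2$ is rational with denominator at most $U^2/4$. Distinct values of $\Gamma^2$ thus differ by at least $16U^{-4}$, and distinct values of $\Gamma$ differ by at least $8\tau$.

Next, we define a test for a dyadic rational $\lambda$ with $|\lambda|\le U^2$ and an interval $J\subseteq[\kappa+1,W-\kappa-1]$. On each interval of Lemma 4, intersected with $J$, we look for a vertex with $|Ws-Sx|>\lambda P(x)$. This takes two calls to $\mathrm{Above}$: one with $(Sx+\lambda P)/W$ on the path, and one with $(-Sx+\lambda P)/W$ on the negated path. Since $|\lambda P-\lambda H|\le\tau\le\tau H$, the test has two properties:

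- any vertex it returns has $\Gamma>\lambda-\tau$;
- if it returns nothing, every candidate in $J$ has $\Gamma\le\lambda+\tau$.

Finally, let $\Gamma^*$ be the optimum. Bisect $[0,U^2]$ using the test on all candidates, and raise the lower endpoint whenever a vertex is returned. The endpoints always satisfy $\lambda_--\tau\le\Gamma^*\le\lambda_++\tau$. After $O(\log U)$ steps, $\lambda_+-\lambda_-\le\tau$.

Set $\lambda=\lambda_--3\tau$. Optimal candidates have $\Gamma\ge\lambda+2\tau$, and all others have $\Gamma\le\Gamma^*-8\tau\le\lambda-3\tau$. With this $\lambda$, the test succeeds exactly when $J$ contains an optimal candidate. A binary search on the right endpoint of $J$ finds the first one. In total, we make $O(\log U)$ tests, each of cost $Q(N)$. ∎

**Proof of Theorem 2.** We insert all points into one structure per feature. At each node, we query the permitted features and compare their best scores as exact rationals. By Theorem 1, this selects the greedy split. The sums needed for the stopping rule are maintained under insertions and deletions.

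Each group keeps a list of its points, and each block keeps a point count. We can therefore identify the child with fewer points and list them in time $Q(N)$ per point. We move these points into $M$ new structures and leave the old structures to the other child.

Whenever a point moves, the size of its node at least halves, so it moves at most $\log_2N$ times. The tree has fewer than $2N$ nodes. There are thus $O(MN\log N)$ operations, each of cost $Q(N)$, and the factor $\log N$ is absorbed into $Q(N)$. ∎

## Appendix B: The Entropy Criterion

In this section, we prove Theorem 3. We use the same data structure and replace Lemma 4. Take $\kappa=0$ and $g_i=w_iy_i$ with $y_i\in\{0,1\}$. We assume $0<S<W$, since otherwise every gain is zero. Put $\tau=U^{-\lceil C\rceil-2}$.

**The score.** Define
$$z_1=s,\quad z_2=x-s,\quad z_3=S-s,\quad z_4=W-S-x+s,\quad z_5=s-Sx/W.$$
The first four are the class weights in the two children, and $z_1z_4-z_2z_3=Wz_5$. With $\psi(z)=z\ln z$, the information gain in nats is $E/W$, where
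$$E(x,s)=\sum_{i=1}^4\psi(z_i)-\psi(x)-\psi(W-x)-\psi(S)-\psi(W-S)+\psi(W).$$
We have $0\le E\le U$, with $E=0$ when $z_5=0$. Differentiation gives
$$\partial_sE=\ell:=\ln\Big(1+\frac{Wz_5}{z_2z_3}\Big). \tag{5}$$
Along a line on which each $z_i$ changes at rate $\delta_i$, the second derivative of $E$ is
$$\frac{(z_2\delta_1-z_1\delta_2)^2}{z_1z_2(z_1+z_2)}+\frac{(z_4\delta_3-z_3\delta_4)^2}{z_3z_4(z_3+z_4)}. \tag{6}$$
In particular, $E$ is convex. Both numerators in (6) are constant along the line.

We treat the candidates in the triangle $z_2,z_3,z_5\ge0$, where also $z_1,z_4\ge z_5$. A second structure with the classes exchanged treats the others.

Along the side $z_2=0$, convexity shows that $E$ is nondecreasing away from $(0,0)$. The best candidate on that side is therefore the longest prefix of groups containing only ones. Similarly, the best candidate with $z_3=0$ cuts off the longest suffix containing only zeros. We find both by descending the search tree. This leaves the candidates with $z_2,z_3\ge1$.

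**The level curve.** Fix $\lambda\in[\tau,U]$. Let $\gamma(x)$ be the largest $s$ in the triangle with $E(x,s)\le\lambda$. The function $\gamma$ is concave, with $\gamma(0)=0$, $\gamma(W)=S$ and $\gamma(x)\le\min(x,S)$. Its slopes therefore lie in $[0,1]$.

Write $z_i(x)=z_i(x,\gamma(x))$. Then $z_2(x)$ is nondecreasing and $z_3(x)$ is nonincreasing. By convexity, $\partial_sE\ge\lambda/(2U)$ wherever $E\ge\lambda/2$ in the triangle. Numerical bisection thus computes $\gamma(x)$ to $p$ bits in time polynomial in $p$ and $\log U$.

By binary search, we find a possibly empty interval $J_0$ with integer endpoints such that $z_2(x),z_3(x)\ge1/2$ on $J_0$, while $\min(z_2(x),z_3(x))<1$ at all other integers in $[0,W]$. On $J_0$, the curve satisfies $E=\lambda$. Convexity and (5) give
$$\lambda\le z_5\ell\le4Uz_5^2,\qquad \ell\le4U^2. \tag{7}$$
So each $z_i(x)$ lies in $[U^{-O(1)},U]$. Each is also concave or convex, so $\ln z_i(x)$ has total variation $O(\log U)$ on $J_0$.

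**Flat intervals.** Put $\rho=2^{-\lceil C'\log_2U/d\rceil}$, for a constant $C'$ chosen below. Note that $\rho\to0$ as $N\to\infty$. Call $[a,b]\subseteq J_0$ *$\rho$-flat* if
$$|z_i(x)-z_i(a)|\le\rho z_i(a)\qquad\text{for } i=1,\dots,5\text{ and }x\in\{(a+b)/2,\ b\}.$$

We bisect $J_0$ recursively. We stop at intervals of length less than one, and at intervals that pass a numerical test which accepts every $\rho/2$-flat interval and only $\rho$-flat intervals. On a rejected interval, some $\ln z_i$ varies by at least $\rho/4$. Each of the $O(\log U)$ levels therefore has $O(\rho^{-1}\log U)$ rejections, and we obtain at most $Q(N)$ pieces. A piece of length less than one contains at most one integer, where a constant approximates $\gamma$.

**Lemma 5.** *On a $\rho$-flat interval, $\gamma$ is within $U\rho^{d/3}$ of a polynomial in $\mathcal P_d$.*

*Proof.* Let bars denote values at $(a,\gamma(a))$, and put $\zeta=\min_i\bar z_i$. We use the coordinates
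$$x=a+\xi(b-a),\qquad s=\gamma(a)+\xi(\gamma(b)-\gamma(a))+\eta.$$
Then $z_i=\bar z_i+\xi\delta_i\pm\eta$ with $|\delta_i|\le\rho\bar z_i$.

Let $\theta>0$ be a sufficiently small absolute constant. For complex $|\xi|\le\theta/\rho$ and $|\eta|\le\theta\zeta$, each $z_i$ has relative change at most $2\theta$. The same holds for $z_1+z_2$ and $z_3+z_4$, so $E$ is holomorphic there. The quantity $\nu=Wz_5/(z_2z_3)$ has relative change $O(\theta)$. Since $\bar\nu/(1+\bar\nu)\le\ln(1+\bar\nu)=\bar\ell$, equation (5) gives
$$|\partial_\eta E-\bar\ell|=\Big|\ln\Big(1+\frac{\nu-\bar\nu}{1+\bar\nu}\Big)\Big|\le\bar\ell/2. \tag{8}$$

Let $e(\xi)$ be the value of $E-\lambda$ at $\eta=0$, so that $e(0)=e(1)=0$. The numerators in (6) are constant and nonnegative. Hence $|e''(\xi)|\le2e''(0)$ on the disc $|\xi|\le\theta/\rho$, and $e''(\xi)\ge e''(0)/2$ on $[0,1]$. The second bound implies $|e(1/2)|\ge e''(0)/16$.

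By flatness, the point of the curve at $\xi=1/2$ has $|\eta|\le2\rho\zeta$. Then (8) gives $|e(1/2)|\le3\rho\zeta\bar\ell$. We conclude that $e''(0)\le48\rho\zeta\bar\ell$.

Put $R=\rho^{-1/3}$, which lies between $2$ and $\theta/\rho$ for large $N$. For $|\xi|\le R$, the integral form of the linear interpolation error gives
$$|e(\xi)|\le\tfrac12|\xi(\xi-1)|\max|e''|\le96R^2\rho\,\zeta\bar\ell\le\theta\zeta\bar\ell/4.$$
Together with (8), this shows that $\eta\mapsto\eta-(E-\lambda)/\bar\ell$ is a $1/2$-contraction of the disc $|\eta|\le\theta\zeta$ into itself.

Its fixed point $\eta(\xi)$ is the uniform limit of the iterates started from $0$, so it is holomorphic for $|\xi|<R$. For $\xi\in[0,1]$ it is real and gives a point of the triangle with $E=\lambda$, which must be the point on $\gamma$. Finally, $|\eta(\xi)|\le U$. Cauchy's estimate bounds its degree-$d$ Taylor error on $[0,1]$ by $U\sum_{j>d}R^{-j}\le UR^{-d}$. ∎

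**Proof of Theorem 3.** On each flat piece, we interpolate numerical values of $\gamma$ at $d+1$ equally spaced points. The interpolation operator has norm at most $(d+1)d^d\le U$. By Lemma 5, for a large enough $C'$ we obtain, in small time, a polynomial $P$ with $|P-\gamma|\le\epsilon:=\tau/(8U^2)$ on the piece.

We call $\mathrm{Above}$ with $P-\epsilon$ on every piece. Suppose a candidate in the triangle has $z_2,z_3\ge1$ and $E>\lambda$. It lies above $\gamma$, so its abscissa is in $J_0$, and some call returns a vertex. Conversely, any returned vertex has $s>\gamma(x)-2\epsilon$. By convexity and (7), it has $E\ge\lambda-8U^2\epsilon=\lambda-\tau$.

We bisect $\lambda\in[0,U]$ until the bracket has length at most $2\tau$, so every tested value exceeds $\tau$. We keep the last vertex returned, or any candidate if none was returned. Its score is at most $3\tau$ below that of every candidate in the triangle with $z_2,z_3\ge1$.

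We then compare it, to accuracy $\tau$, with the two boundary candidates and with the results for the exchanged classes and the other features. The total loss is $O(\tau)$, which is less than $N^{-C}$. Lemma 3 bounds the cost of each operation, and the proof of Theorem 2 applies unchanged. ∎

## Appendix C: Splitting Each Node Afresh

In this section, we prove Proposition 4. Let point $i$ have feature value $i$, weight $1$ and label $i\bmod2$. Consider a node with $n$ consecutive points. By symmetry, we may assume that its first label is $1$.

Let $D_j$ be the sum of the first $j$ centered labels. The gain of the split after position $j$ is proportional to
$$G_j=D_j^2\Big(\frac1j+\frac1{n-j}\Big).$$
For even $n$, we have $D_j=1/2$ at odd $j$ and $D_j=0$ at even $j$. For odd $n$, we have $G_j=(n-j)/(4nj)$ at odd $j$ and $G_j=j/(4n(n-j))$ at even $j$. In both cases, the optimal splits are $j=1$ and $j=n-1$. The greedy tree therefore has a node of every size.

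Now let $n$ be even and large. Flip one label at a position $i\in[n/4,3n/4]$, changing it by $\sigma=\pm1$. Then $D_j$ changes by $-\sigma j/n$ for $j<i$, and by $\sigma(n-j)/n$ for $j\ge i$. The two end splits now have
$$G_1=\Big(\frac12-\frac\sigma n\Big)^2\frac n{n-1},\qquad G_{n-1}=\Big(\frac12+\frac\sigma n\Big)^2\frac n{n-1}.$$
Put $r=\min(j,n-j)$. If $2\le r<n/4$, then $G_j\le(1/2+r/n)^2(1/r+2/n)\le1/8+O(1/n)$. If $r\ge n/4$, then $G_j=O(1/n)$. So one end is the unique optimum, and $\sigma$ determines which.

On the unflipped input, the routine returns one of the two ends with probability at most $1/2$. There are $n/4-O(1)$ positions whose flip makes that end uniquely optimal, and so raises this probability to at least $2/3$. The routine must therefore read each of these positions with probability at least $1/6$ on the unflipped input. Summing over even $n\le N$ gives $\Omega(N^2)$ reads. ∎

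## Appendix D: Limitations

**Theoretical limitations.** Our classification results are for two classes. With more classes the path is no longer planar, and the root-counting step of Lemma 2 does not apply. Exactness requires targets and weights that are $O(\log N)$-bit integers after scaling. The running time depends on all $M$ features, even when each node considers only a subset of them.

**Practical limitations.** The factor $Q(N)$ is very large at realistic sample sizes, and the certificates add a memory overhead of the same form. On balanced trees, the standard scan is faster. HellySplit determines the worst-case exponent of exact training, and further ideas would be needed to make it competitive in practice.
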